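# CAN THE STABILITY OF DOUBLE Q-LEARNING BE DECIDED? UNIVERSALITY AND A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double Q-learning keeps two tables and tosses a coin to choose which one to update. Recent work gives a sufficient certificate for its stability under constant step sizes and shows that the certificate can fail. This paper asks whether an exact test exists. With a fair coin, the algorithm is stable on every finite discounted Markov decision process (MDP). We prove that for every other rational coin, and every rational discount factor close enough to one, stability is undecidable. From any program we construct a finite MDP with the following property. If the program halts, double Q-learning has an exponentially decaying transient and an $O(\sqrt\alpha)$ noise floor from every initialization, and it converges almost surely under all Robbins–Monro step sizes. If the program does not halt, both statements fail. With small harmonic step sizes and zero initial tables, the learned policy then stays suboptimal forever with probability arbitrarily close to one. The proof shows that the sampled algorithm can reproduce arbitrary continuous piecewise-affine dynamics over an infinite horizon.

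## 1 INTRODUCTION

Tabular Q-learning converges on every finite discounted MDP (Watkins & Dayan, 1992). Double Q-learning (Hasselt, 2010) counters its maximization bias by letting one table select an action and another evaluate it. Anonymous (2027) recently asked whether this algorithm is stable when the tables are updated with probabilities $p_1$ and $p_2$. That work proves a finite-time bound under a joint spectral radius (JSR) condition. It also gives an MDP that violates the condition, on which simulated errors remain large. The JSR allows arbitrary switching, whereas the algorithm switches according to its own tables. It therefore remains to determine which MDPs actually satisfy the bound. We show that no algorithm can do this unless $p_1=p_2$.

The reason is that cross-evaluation acts as a switch. An arbitrarily small change in one table can change the selected action, and hence change the value read from the other table by a fixed amount. While the tables disagree, such switches can be wired into amplifiers. Unequal update rates can renew the disagreement indefinitely.

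Our contributions are as follows. First, we give a stability condition in terms of the switching that the algorithm can actually generate. Second, we prove that double Q-learning with any biased coin simulates continuous piecewise-affine differential equations, with an error that vanishes despite the sampling noise. Finally, we prove that stability and almost sure convergence are undecidable, and that the constants in the finite-time bound admit no computable estimate. All results concern the tabular algorithm with independent samples from a fixed distribution of full support.

## 2 RELATED WORKS

The convergence argument of Hasselt (2010) contracts the difference of the two tables, which uses equal update probabilities. Xiong et al. (2020) and Zhao et al. (2021) give finite-time bounds for the fair coin. The fair half of our dichotomy is thus known in substance. Ren et al. (2021) find suboptimal fixed points in a model with persistent approximation error, which is absent here. The closest work is Anonymous (2027), which extends the switching approach of Lee (2026) to general $p_1,p_2$. It proves that a switching family can be unstable, and its evidence of nonconvergence is numerical.

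Approximating the JSR is hard (Tsitsiklis & Blondel, 1997). Stability is undecidable for saturated linear systems (Blondel et al., 2001) and for polynomial vector fields (Korda, 2026; Shevchenko et al., 2026). These results do not cover double Q-learning, whose mean update is a monotone contraction whenever the two greedy policies are held fixed. Andrade et al. (2022) prove that replicator dynamics are Turing complete, and leave the discrete-time algorithm open. We treat a discrete, sampled algorithm and a property of all initial conditions.

Several of our tools are borrowed. The passage to mean dynamics follows Benaïm et al. (2005), and the shadowing argument follows Benaïm (1999). The amplifiers use equivalent control (Utkin, 1992). Lemma 2 is a version of the recursive construction of Hooper (1966), which Blondel et al. (2001) applied to stability. Two-phase clocks for simulating machines appear in Branicky (1995). The equivalence of initialization and reward shaping is due to Wiewiora (2003).

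## 3 PRELIMINARIES

### 3.1 Notation

Norms and distances are maximum norms. We write $\mathbf 1=(1,1)$, $v^\pm=\max(\pm v,0)$, and $\operatorname{clip}(v,c)=\max(-c,\min(v,c))$.

A function is *piecewise affine* if it is built from rational affine forms by sums, rational multiples, minima and maxima. Such a function can be effectively written as a difference of two minima of affine forms. This follows by induction, using
$$\min(f_1-f_2,\,g_1-g_2)=\min(f_1+g_2,\,g_1+f_2)-(f_2+g_2).$$

### 3.2 Discounted Markov decision processes and double Q-learning

An *instance* consists of a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$, a positive distribution $d$ on state–action pairs, and $p_1,p_2>0$ with $p_1+p_2=1$. All data are rational, and action sets may depend on the state.

At iteration $k$, draw $(s,a)\sim d$ and $s'\sim P(\cdot|s,a)$ afresh, and independently choose table $i$ with probability $p_i$. One entry is updated:
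$$Q^i_{k+1}(s,a)=(1-\alpha_k)Q^i_k(s,a)+\alpha_k\Big(r(s,a,s')+\gamma\, Q^{3-i}_k\big(s',\arg\max_b Q^i_k(s',b)\big)\Big).\tag{1}$$
Ties are broken by a fixed order, and the step sizes $\alpha_k\in(0,1]$ are deterministic. Put
$$t_k=\sum_{j<k}\alpha_j,\qquad E_k=\max_i\|Q^i_k-Q^*\|,\qquad \bar Q_k=\tfrac12(Q^1_k+Q^2_k).$$

### 3.3 Definitions

**Definition 1.** An instance is *stable* if, for every bounded set of initial tables, there are $C,c,\bar\alpha>0$ such that every constant step size $\alpha\le\bar\alpha$ gives
$$\mathbb E[E_k]\le C\big(e^{-c\alpha k}+\sqrt\alpha\big)\qquad\text{for all }k\ge0.\tag{2}$$
It is *convergent* if $E_k\to0$ almost surely, from all initial tables, whenever $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Theorem 2 of Anonymous (2027) shows that the JSR condition implies (2).

**Definition 2.** An instance is *persistently wrong* if there are a state $s$ and a time $t_\circ$ with the following property. Start from zero tables. Let $G_T$ be the event that the greedy action of $\bar Q_k$ at $s$ is suboptimal for all $k$ with $t_\circ\le t_k<T$. Then:

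1. For $\alpha_k=1/(k+k_0)$, we have $\mathbb P(G_\infty)\to1$ as $k_0\to\infty$.
2. For $\alpha_k=\alpha$ and every finite $T$, we have $\mathbb P(G_T)\to1$ as $\alpha\to0$.

A suboptimal greedy action forces $E_k$ to be at least half of the smallest positive action gap. Hence a persistently wrong instance is neither stable nor convergent.

## 4 MEAN DYNAMICS OF DOUBLE Q-LEARNING

### 4.1 State-dependent switching representation

Let $D=\operatorname{diag}(d)$, let $\bar r$ be the expected reward, and let $(\Pi^\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$.

**Definition 3.** Let $\eta\ge0$ be a function of time. A locally Lipschitz curve $(Q^1,Q^2)$ is an *$\eta$-solution* if there are measurable stochastic policies $\pi^1(t),\pi^2(t)$ such that, almost everywhere, $\pi^i$ uses only actions within $\eta$ of the maximum of $Q^i(s,\cdot)$, and
$$\big\|\dot Q^i-p_iD(\bar r+\gamma P\Pi^{\pi^i}Q^{3-i}-Q^i)\big\|\le\eta .$$
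A *complete solution* is a bounded $0$-solution defined on all of $\mathbb R$.

**Proposition 1.** *If $(Q^*,Q^*)$ is the only complete solution, the instance is stable and convergent. This hypothesis holds whenever $p_1=p_2$.*

Appendix B.1 contains the proof.

### 4.2 Network representation

It is convenient to work with costs. A *network* has finitely many states, each with its own actions. An action $a$ has a cost $g_a\ge0$, a rate $d_a>0$, and weights $w_{as}\ge0$ with $\sum_sw_{as}<1$. Every state has an action of cost zero.

The *value* of $a$ is a pair $z_a=(z_a^1,z_a^2)=(x_a,y_a)$, whose coordinates we call *channels*. The dynamics are
$$\dot z_a^i=p_id_a\Big(g_a+\sum_sw_{as}o_s^i-z_a^i\Big),\qquad o^i_s=\sum_a\pi^i(a|s)\,z_a^{3-i},\tag{3}$$
where $\pi^i$ selects actions that minimize channel $i$. We call $o_s$ the *output* of $s$, and $g_a\mathbf 1+\sum_sw_{as}o_s$ the *target* of $a$. A state with one action outputs its value with the channels swapped.

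Equation (3) is the equation of Definition 3 with $z=-Q$ and $w=\gamma P$, except that probability may be lost to termination. Solutions are defined in the same way. The counterpart of $Q^*$ is the *rest point* $z_a=g_a\mathbf 1$.

Given a designated *prepared point* and $\kappa,\eta_0>0$, a *prepared solution* is an $\eta$-solution on some $[0,T)$, $T\le\infty$, with $\eta(t)=\eta_0e^{-\kappa t}$, that starts within $\eta_0$ of that point. We always take $\eta_0$ sufficiently small. Constants in $O(\cdot)$ do not depend on $\eta_0$, $t$, $T$ or the solution.

The symbol $\mathcal N$ denotes a *negligible* function, meaning one of the form $\dot A+A'$ with $A$ locally Lipschitz and $A,A'=O(\eta)$. For complete solutions, all $O(\eta)$ and $\mathcal N$ terms are zero.

## 5 SIMULATION OF PIECEWISE-AFFINE SYSTEMS

**Definition 4.** A *clocked system* consists of an equation
$$\dot\xi=F(\xi)-\xi,\qquad\xi\in\mathbb R^n,\tag{4}$$
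with $F$ bounded and piecewise affine, together with a rational affine form $h$, a rational point $\xi^0$ and a rational $\kappa>0$. An *$\epsilon$-orbit* is a locally Lipschitz curve on some $[0,T)$ with
$$\|\xi(0)-\xi^0\|\le\epsilon,\qquad\|\dot\xi-F(\xi)+\xi\|\le\epsilon e^{-\kappa t}.$$

- The system *stops* if every bounded solution of (4) on $\mathbb R$ has $\limsup_{t\to\infty}h(\xi(t))<0$.
- It *runs with constant $C_0$* if every $\epsilon$-orbit with $\epsilon\le1/C_0$ satisfies $|h(\xi(t))-\sin t|\le C_0\epsilon$.

We first allow the tables to receive different rewards. A *split network* is defined like a network, except that each cost is an arbitrary pair in $\mathbb Q^2$.

**Lemma 1.** *From a clocked system one can compute a split network and a prepared point with the following properties. Its weight sums are at most $1/2$, and all its rates equal some $\lambda$ with $\min_ip_i\lambda>\kappa+1$. It has a state $\mathsf H$ and $n$ actions, with first channels $x\in\mathbb R^n$, such that every complete or prepared solution admits a curve $\xi$ with*
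$$x=\xi+O(\eta),\qquad\dot\xi=F(\xi)-\xi+O(\eta),\qquad o_{\mathsf H}=h(\xi)\mathbf 1+O(\eta).$$
*In the prepared case, $\xi(0)=\xi^0+O(\eta_0)$. These conclusions persist if the tolerances are multiplied by a constant and negligible terms are added to (3).*

Appendix B.2 contains the proof.

The actual algorithm gives both tables the same reward. The next result produces split costs from the difference between $p_1$ and $p_2$, for as long as $h$ oscillates.

**Proposition 2.** *Let $p_1\ne p_2$. There is a rational $\gamma_0<1$, depending only on $p_1$, with the following property. From a clocked system and a rational $C_0>0$, one can compute a network with weight sums at most $\gamma_0$, a prepared point and $\eta_0$ such that:*

*(a) If the system stops, the rest point is the only complete solution.*

*(b) If it runs with constant $C_0$, then along every prepared solution, the unique zero-cost action of a state $\mathsf B$ exceeds the minimum of $x_a+y_a$ at that state by at least $1$. Moreover, a fixed affine image of $n$ coordinates is within $O(\eta)$ of a $(1/C_0)$-orbit.*

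Appendix B.3 contains the proof.

**Theorem 1.** *Fix rational $p_1\ne p_2$ and $\gamma\in(\gamma_0,1)$. From a clocked system and $C_0$, one can compute an instance with these parameters. Its rewards lie in $[-1,1]$, and $d$ is the stationary distribution of a behavior policy whose state chain is irreducible and aperiodic.*

*(a) If the system stops, the instance is stable and convergent.*

*(b) If it runs with constant $C_0$, the instance is persistently wrong.*

**Corollary 1 (universality).** *Fix $p_1,p_2,\gamma$ as above. For every equation (4), rational $\xi^0$ and $\epsilon>0$, there are an instance, an affine map $\Psi$ and constants $Z,\tau_0$ with the following property. Run (1) from zero tables with $\alpha_k=1/(k+k_0)$. With probability tending to one as $k_0\to\infty$, some exact solution of (4) with $\|\xi(0)-\xi^0\|\le\epsilon$ satisfies*
$$\big\|\Psi(Q^1_k,Q^2_k)-\xi(t_k/Z-\tau_0)\big\|\to0\qquad(k\to\infty).$$

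Appendix B.4 proves both statements. On any compact set, (4) can agree with an arbitrary piecewise-affine vector field.

## 6 UNDECIDABILITY OF STABILITY

It is undecidable whether a two-counter machine halts from zero counters (Minsky, 1967). Stability concerns all initial tables, so we need a machine that reveals halting from every configuration.

A *stack machine* has a finite control and finitely many infinite stacks over a finite alphabet. Each non-halting control state either pushes a symbol, or pops a symbol and branches on it.

**Lemma 2.** *From a two-counter machine $M$ one can compute a stack machine $\hat M$ as follows. If $M$ halts, then $\hat M$ halts from every configuration. Otherwise, $\hat M$ runs forever from its start state and pops only symbols that it has pushed.*

**Proposition 3.** *From $M$ one can compute a clocked system and a constant $C_0$ such that the system stops if $M$ halts, and runs with constant $C_0$ otherwise.*

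The proofs are in Appendices B.5 and B.6. Combining Propositions 1 and 3 with Theorem 1 gives the main result.

**Theorem 2 (dichotomy).**

1. *If $p_1=p_2$, every instance is stable and convergent.*
2. *Fix rational $p_1\ne p_2$ and $\gamma\in(\gamma_0,1)$. From any two-counter machine $M$, one can compute an instance as in Theorem 1 that is stable and convergent if $M$ halts, and persistently wrong otherwise.*

**Corollary 2.** *For each fixed $p_1,p_2,\gamma$ as in part 2:*

1. *Stability and convergence are undecidable. In particular, every sufficient stability test that always terminates misses some stable instance.*
2. *No system of finite, mechanically checkable certificates identifies exactly the unstable instances.*
3. *There is no computable function $f$ such that every stable instance of description length $\ell$ satisfies (2) from zero tables with $C=1/c=1/\bar\alpha=f(\ell)$.*

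Appendix B.7 contains the proof.

## 7 CONCLUSION

With a fair coin, double Q-learning needs no stability certificate. With any biased coin and a sufficiently long horizon, it can perform arbitrary computations, and no exact stability test exists. These are worst-case results. Our instances are large, their sampling distributions are very uneven, and $\gamma_0$ is close to one. The constant step-size statements concern the limit of small steps. The smallest discount factor and the smallest number of states that allow undecidability remain open.

## A AUXILIARY ESTIMATES

Statements about derivatives and outputs hold almost everywhere. In the constructions, parameters that depend only on $p_1$ are fixed once. All other constants and smallness thresholds come from finitely many explicit inequalities, so rational values for them can be computed from the input.

### A.1 Interpolation and compactness

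Each update in (1) is a convex combination, so the tables stay bounded by the larger of their initial norm and $\max|r|/(1-\gamma)$. For the pair of tables, write $Q_{k+1}=Q_k+\alpha_k(f_k+w_k)$. Here $f_k$ is the conditional mean and $w_k$ is a bounded martingale difference.

Let $m_{k+1}-m_k=\alpha_kw_k$, and interpolate $Q_k-m_k$ linearly at the times $t_k$. On $[t_k,t_{k+1})$, this curve has derivative $f_k$ and lies within $\|m_k\|+C\alpha_k$ of $Q_k$. It is therefore an $\eta$-solution with $\eta=C(\alpha_k+\|m_k\|)$ on that interval.

**(A1)** For constant steps, set $m=0$ at the start of a time window of length $T$. Doob's inequality gives $\mathbb P(\max\|m_k\|>\delta)\le C_T\alpha/\delta^2$ on that window.

**(A2)** If $\sum\alpha_k^2<\infty$, take $m_k=-\sum_{j\ge k}\alpha_jw_j$. Then $m_k\to0$ almost surely.

**(A3)** For $\alpha_k=1/(k+k_0)$, the same choice gives $\mathbb E\sup_{j\ge k}\|m_j\|^2\le C/(k+k_0)$. Sum Markov's inequality over dyadic ranges of $k+k_0$. With probability at least $1-Ck_0^{-1/3}$, we get $\|m_k\|\le(k+k_0)^{-1/3}$ for all $k$. Since $t_{k+1}\le1+\log(1+k/k_0)$, we may then take $\eta(t)=Ck_0^{-1/3}e^{-t/3}$.

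The next two facts also hold for networks.

**(A4)** Uniformly bounded $\eta_j$-solutions on intervals exhausting $\mathbb R$, with $\sup\eta_j\to0$, have a subsequence converging locally uniformly to a complete solution. Indeed, apply Arzelà–Ascoli to the curves and weak-* compactness to the policies. Both the integrated equations and the inequalities $\pi^i(a|s)(\max_bQ^i(s,b)-Q^i(s,a))\le\eta_j$ pass to the limit.

**(A5)** If every complete solution comes arbitrarily close to $(Q^*,Q^*)$, then every complete solution equals it. Near that point only optimal actions are greedy, so the distance to it is nonincreasing. Apply the hypothesis to a limit of translates of a given solution toward $t=-\infty$. The given solution is then arbitrarily close at arbitrarily early times, and hence at all times.

### A.2 Filters and sliding motions

Both lemmas concern bounded functions on $\mathbb R$ with $\eta=0$, or functions on $[0,T)$ with $\eta=\eta_0e^{-\kappa t}$. Conditions at time zero apply only to the second case.

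**Lemma 3.** *Let $\dot v=\mu(u-v)+\mathcal N$ with $\mu>\kappa$. If $u\le c$ and $v(0)\le c+O(\eta_0)$, then $v\le c+O(\eta)$. The same holds for lower bounds. For arbitrary $\mu>0$, it holds with error $O(\eta_0)$.*

*Proof.* The response of $\dot n=-\mu n+\dot A+A'$ from $n(0)=0$ is $O(\eta)$, respectively $O(\eta_0)$, by integration by parts. Subtract it from $v$ and use variation of constants. □

**Lemma 4.** *Let $\dot\sigma=\mu(w(o-\ell)-\sigma)+\mathcal N$, with $\mu,w>0$ and $\sigma(0)=O(\eta_0)$. Suppose that, for some $c,C>0$, we have $o-\ell\le-c$ when $\sigma>C\eta$, and $o-\ell\ge c$ when $\sigma<-C\eta$. Then $o=\ell+\mathcal N$.*

*Proof.* Write the negligible term as $\dot A+A'$ and put $\sigma'=\sigma-A$. For large $C'$, the inequality $|\sigma'|>C'\eta$ implies that $|\sigma|>C\eta$ and that $\sigma,\sigma'$ have the same sign. In that case
$$\tfrac{d}{dt}\big(|\sigma'|-C'\eta\big)\le-\mu wc+O(\eta)\le-\mu wc/2 .$$
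The initial condition, or boundedness in backward time, gives $|\sigma'|\le C'\eta$ throughout. Thus $\sigma=O(\eta)$, and $w(o-\ell)=\dot\sigma/\mu+\sigma+\mathcal N$ is negligible. □

## B PROOFS

### B.1 Proof of Proposition 1

Fix $\epsilon>0$ and a bounded set. By (A4), there are $T,\delta>0$ such that every $\delta$-solution on $[-T,T]$ in that set is within $\epsilon$ of $(Q^*,Q^*)$ at time zero. Together with (A2), this proves convergence. Together with (A1), it gives
$$\mathbb P(E_k>2\epsilon)\le C\alpha\qquad\text{for small }\alpha\text{ and all }k\ge T/\alpha+1 .$$

Take $4\epsilon$ smaller than every positive action gap. The stacked error $e_k$ satisfies the affine recursion of Anonymous (2027, Section 4.1),
$$e_{k+1}=A_ke_k+b_k+\alpha w_k.$$
Let $\tilde D=\operatorname{diag}(p_1D,p_2D)$. The matrix $A_k-(I-\alpha\tilde D)$ is nonnegative, and its row sums are the diagonal entries of $\alpha\gamma\tilde D$. Hence $\|A_k\|\le1-c\alpha$ for some $c>0$. Also $\|b_k\|\le C\alpha$, and $b_k=0$ when both greedy policies are optimal. Thus $\mathbb E\|b_k\|\le C\alpha^2$ for $k\ge T/\alpha+1$.

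Define $n_0=0$ and $n_{k+1}=(I-\alpha\tilde D)n_k+\alpha w_k$. Orthogonality of martingale increments gives $\mathbb E\|n_k\|\le C\sqrt\alpha$. For $v_k=e_k-n_k$ and $k\ge T/\alpha+1$,
$$\mathbb E\|v_{k+1}\|\le(1-c\alpha)\mathbb E\|v_k\|+C\alpha^{3/2}.$$
Iterating proves (2). Boundedness covers the earlier iterations after enlarging $C$.

Now let $p_1=p_2$, and let $m=\sup_t\|Q^1-Q^2\|$ along a complete solution. If $a^i$ is greedy for $Q^i$ at some state, then
$$-m\le Q^2(a^1)-Q^1(a^1)\le Q^2(a^1)-Q^1(a^2)\le Q^2(a^2)-Q^1(a^2)\le m .$$
Subtracting the two equations and applying Lemma 3 gives $m\le\gamma m$. So $Q^1=Q^2$. The Bellman contraction and Lemma 3 then give $\sup_t\|Q^1-Q^*\|\le\gamma\sup_t\|Q^1-Q^*\|$. □

### B.2 Proof of Lemma 1

All costs and prepared values will be bounded by numbers fixed before the weights are chosen. Since weight sums are at most $1/2$, all values and outputs are bounded by a constant $\Omega$ depending only on those numbers. To see this, subtract the responses to the negligible terms as in Lemma 3. The largest absolute value then decreases whenever it exceeds twice the cost bound plus $O(\eta_0)$.

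**Step 1: amplifiers.** Let $\ell$ be an affine form in channel-$i$ outputs, and let $\rho,\delta>0$. We construct a state, an *amplifier with range $\rho$ and slack $\delta$*, such that
$$o^{3-i}=O(\eta),\qquad|o^i|\le\rho+\delta,\qquad o^i=\ell+\mathcal N\ \text{ if }|\ell|\le\rho\text{ throughout}.\tag{5}$$

By symmetry take $i=1$. First suppose $\ell=\ell_0-\sum_sk_so^1_s$ with $k_s\ge0$. The state has two actions.

- Action $a$ has cost $(-w\ell_0,\ \rho+\delta/2)$, weight $w$ on its own state, and weight $wk_s$ on $s$.
- Action $b$ has cost $(0,\ -\rho-\delta/2)$ and no weights.

Their prepared values are $(0,\pm(\rho+\delta/2))$. Choose $w>0$ with
$$w|\ell_0|\le1,\qquad w\Big(1+\sum_sk_s\Big)\le\min\Big(\frac12,\frac{\delta}{8\Omega}\Big).$$
Lemma 3 gives $y_a\in[\rho+\delta/4,\rho+3\delta/4]$ and $z_b=(0,-\rho-\delta/2)+O(\eta)$. Channel 2 therefore selects $b$, and the first two claims in (5) follow.

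Next,
$$\dot x_a=p_1\lambda\big(w(o^1-\ell)-x_a\big)+\mathcal N .$$
We have $o^1=y_b$ when $x_a>C\eta$, and $o^1=y_a$ when $x_a<-C\eta$. Lemma 4 proves the third claim. It also applies if $\ell$ differs by a negligible term from a function bounded by $\rho$.

For a term $+k\,o_s^1$ with $k>0$, first build an amplifier $s'$ for $-o^1_s/\Omega$, with range and slack $1$. Replace the term by $-k\Omega\,o^1_{s'}$. This changes $\ell$ by a negligible term, so (5) holds for all affine forms.

**Step 2: the network.** Choose $R$ bounding $\|F\|$ and $\|\xi^0\|$. Write
$$F_j=\min_{\ell\in\mathcal L_j}\ell-\min_{\ell\in\mathcal L'_j}\ell,$$
and let $L$ bound the Lipschitz constants of these forms. Choose $\lambda$ with
$$\min_ip_i\lambda>\kappa+1,\qquad\lambda-1>\kappa+16L(R+2).$$

A *register* for an affine form $\ell$ on $\mathbb R^n$ is a zero-cost action with prepared value $\ell(\xi^0)\mathbf 1$, whose weights are given below. Create the following states.

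- For each coordinate, a state whose only action is a register for that coordinate. Write $(x_j,y_j)$ for its value. The outputs of these states form the vectors $\xi^1=y$ and $\xi^2=x$.
- A state $\mathsf H$ whose only action is a register for $h$.
- For each $\mathcal L_j$ and each $\mathcal L_j'$, a state with one register for every form in that set. Let $\hat F^i_j$ be the difference of the channel-$i$ outputs of these two states.
- For each $i,j$, an amplifier for $\hat F^i_j$ with range $R+1$ and slack $1$. Call its channel-$i$ output $u^i_j$.

Put $\theta_i=1/(p_i\lambda)$ and $v^i=(1-\theta_i)\xi^i+\theta_iu^i$. A register for $\ell$ has weight $1/4$ on each of two further amplifiers, one for $4\ell(v^i)$ on each channel $i$. For coordinate registers, these have range $4(R+3)$ and slack $4/\lambda$. For other registers, they have slack $1$ and a range exceeding $4\max_{\|v\|\le R+3}|\ell(v)|$.

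**Step 3: the registers.** By (5) and Lemma 3, $\|\xi^i\|\le R+3+1/\lambda+O(\eta)$ and $\|u^i\|\le R+2$. Since $1/\lambda<\theta_i<1$,
$$\|v^i\|\le R+3+1/\lambda-\theta_i+O(\eta)\le R+3 .$$
All register amplifiers are therefore within range, and a register for $\ell$ satisfies
$$\dot z^i=p_i\lambda(\ell(v^i)-z^i)+\mathcal N .$$
Lemma 3 shows that its value is $(\ell(x),\ell(y))+O(\eta)$. For the coordinate registers,
$$\dot x=p_1\lambda(y-x)+u^1-y+\mathcal N,\qquad\dot y=p_2\lambda(x-y)+u^2-x+\mathcal N .\tag{6}$$

**Step 4: the channels agree.** The difference $\Delta=x-y$ satisfies
$$\dot\Delta=-(\lambda-1)\Delta+u^1-u^2+\mathcal N .$$
Hence $\|\Delta\|\le2(R+2)/(\lambda-1)+O(\eta)$.

Both outputs of the state for a set $\mathcal L$ are within $2L\|\Delta\|+O(\eta)$ of $\min_{\ell\in\mathcal L}\ell(x)$. Therefore
$$\|\hat F^i-F(x)\|\le4L\|\Delta\|+O(\eta)\le1 .$$
So $u^i=\hat F^i+\mathcal N$ by (5). Up to a negligible term, the forcing of $\Delta$ is now at most $8L\|\Delta\|+O(\eta)$. Since $\lambda-1-8L>\kappa$, subtracting the negligible response and applying Gronwall's inequality gives $\Delta=O(\eta)$.

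Equation (6) becomes $\dot x=F(x)-x+\dot A+O(\eta)$ with $A=O(\eta)$. The curve $\xi=x-A$ has the required properties. □

### B.3 Proof of Proposition 2

By symmetry, assume $p:=p_1>q:=p_2$. For an integer $K>10$, put
$$\gamma_0=1-\frac1{6K},\qquad U=240K,\qquad\nu=\Big\lceil\frac1p\log\frac{4U}q\Big\rceil,\qquad\delta=\frac1\nu .$$
For $0\le j\le K$, put $g_j=40\gamma_0^{3j}\in[20,40]$. Fix $K$ so large that $\delta\le1/2$, $e^{-q\nu}\le1/2$, and
$$\frac{qK}{20\nu}e^{-q\nu-3}\ge10^4 .\tag{7}$$
This is possible because the left side has order $K^{1-q/p}/\log K$.

We describe a state by listing the targets of its actions, writing the name of a state for its output. For $1\le j\le K$, define
$$\begin{aligned}
\mathsf B&=[\tfrac12\mathsf C\mid1],&\mathsf R&=[\tfrac14\mathsf B+\tfrac14\mathsf R\mid1],&\mathsf R'&=[\tfrac12\mathsf R],\\
\mathsf T_0&=[\tfrac18\mathsf B\mid\tfrac12\mathsf H],&\mathsf T'_{j-1}&=[\gamma_0\mathsf T_{j-1}],&\mathsf T_j&=[\gamma_0^2\mathsf T_{j-1}\mid g_j+\gamma_0\mathsf T'_{j-1}],\\
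\mathsf S&=[\tfrac q{40}\mathsf T_K],&\mathsf S'&=[\tfrac12\mathsf S],&\mathsf C&=[\tfrac14\mathsf S+\tfrac12\mathsf S'\mid q].
\end{aligned}$$
The state $\mathsf B$ stores a disagreement between the channels, and $\mathsf R$ turns it into exact split costs. The states $\mathsf T_j$ turn it into a large error when $h>0$. As that error decays at two different speeds, $\mathsf C$ recovers a larger disagreement.

Insert the split network of Lemma 1, with values $\tilde z$, through $z=\frac14\mathbf 1+\varepsilon\tilde z$. Give each of its actions cost zero, its old weights, and weights $w,w'$ on $\mathsf R,\mathsf R'$ determined by
$$w\,(3,1)+w'\,(\tfrac12,\tfrac32)=\tfrac14\Big(1-\sum_sw_{as}\Big)\mathbf 1+\varepsilon g_a,\tag{8}$$
where $g_a$ is its split cost. At $\varepsilon=0$, the solution is $(w,w')=(1-\sum_sw_{as})(\frac1{16},\frac18)$. Choose $\varepsilon>0$ so that $w,w'>0$, $w+w'\le1/4$, and $\varepsilon\Omega\le1/4$. We call this part the *processor*.

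The rates are as follows.

| Actions | Rate |
|---|---|
| First action of $\mathsf B$ | $\varrho\le1$ |
| First action of $\mathsf C$ | $\nu$ |
| Action of $\mathsf S'$ | $\mu U/q^2$ |
| Processor, $\mathsf R$, $\mathsf R'$, second action of $\mathsf B$ | $\lambda$ |
| All others | $\mu\ge2/q$ |

The numbers $\mu$ and $\varrho$ will depend only on $p$.

Write $(B,b)$ for the value of the first action of $\mathsf B$. The first actions of $\mathsf B,\mathsf R,\mathsf R'$ have prepared values $(500,0)$, $(1,4)$, $(\frac32,\frac12)$. The processor inherits its prepared point, and every other action starts at $g_a\mathbf 1$.

The bounds below are exact for complete solutions and hold up to $O(\eta_0)$ for prepared ones.

**Step 1: a priori bounds.** Costs are at most $40=(1-\gamma_0)U$, so $g_a\le z^i_a\le U$.

Let $(x,y)$ and $u$ be the value and target of the first action of $\mathsf C$. The output of $\mathsf S$ is $\mu U$-Lipschitz. Hence the value of $\mathsf S'$ is within $q/2$ of $\frac12o_{\mathsf S}$, and
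$$\big|u^i-\tfrac14(o^1_{\mathsf S}+o^2_{\mathsf S})\big|\le q/4 .\tag{9}$$
For $v=x-(p/q)y$, we obtain
$$\dot v=p\nu(u^1-u^2-x+y)\le p\nu(q/2-v).$$
Thus $x\le(p/q)y+q/2$. If channel 2 selects this action, then $y\le q$, and so $x\le1$. Consequently $o^2_{\mathsf C}\le1$ and $b\le1/2$.

**Step 2: the processor works while $B\ge16$.** Suppose $B\ge16$ on the whole time interval. Then $o_{\mathsf B}=(1+O(\eta),B)$.

The second channel of the first action of $\mathsf R$ is at least $4$, so $o^2_{\mathsf R}=1+O(\eta)$. Write its first channel as $1+\sigma$. Then
$$\dot\sigma=p\lambda\big(\tfrac14(o^1_{\mathsf R}-3)-\sigma\big)+O(\eta).$$
Lemma 4 gives $o^1_{\mathsf R}=3+\mathcal N$, and Lemma 3 gives $o_{\mathsf R'}=(\frac12,\frac32)+O(\eta)$. By (8), Lemma 1 applies to the processor.

The two targets at $\mathsf T_0$ are therefore
$$\big(\tfrac18,\tfrac B8\big)+O(\eta)\qquad\text{and}\qquad\big(\tfrac18+\tfrac\varepsilon2h(\xi)\big)\mathbf 1+O(\eta).\tag{10}$$
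Both channels of the second action are at most $1/4$. Channel 2 selects that action at all times in the complete case, and for $t\ge1/2$ in the prepared case.

**Step 3: the response of $\mathsf T_1,\dots,\mathsf T_K$.** We claim two implications on any time interval. Each conclusion holds after an initial delay that tends to zero as $\mu\to\infty$.

- *Off:* if both outputs of $\mathsf T_0$ are at most $17$, then $u^1,u^2\le q/2$.
- *On:* in the setting of Step 2, if $B\ge400$ and $\mathsf T_0$ selects its first action on channel 1 and its second on channel 2, then $u^1,u^2\ge qK/10$.

For *Off*, the first action of $\mathsf T_1$ has target at most $17\gamma_0^2$, so its value falls below $17$. The second action has value at least $20$ and is then not selected. By induction, the same holds at each $\mathsf T_j$. Hence $o_{\mathsf S}\le18q/40$ after a further short delay, and (9) applies.

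For *On*, put $L_0=B/8$ and $L_j=g_j+\gamma_0^2L_{j-1}$. These functions are $U$-Lipschitz. We show that
$$o^1_{\mathsf T_j}=L_j,\qquad o^2_{\mathsf T_j}\le L_j-g_j,$$
up to errors and delays that tend to zero as $\mu\to\infty$. For $j=0$, this follows from (10) and $L_0\ge50$. Given the statement for $j-1$, variation of constants shows that the two actions of $\mathsf T_j$ satisfy, in the same sense,
$$\begin{aligned}
x_{\rm first}&=\gamma_0^2L_{j-1},&y_{\rm first}&\le\gamma_0^2(L_{j-1}-g_{j-1}),\\
x_{\rm second}&\le g_j+\gamma_0^2(L_{j-1}-g_{j-1}),&y_{\rm second}&=L_j .
\end{aligned}$$
Since $g_j<\gamma_0^2g_{j-1}$, channel 1 selects the second action and channel 2 selects the first, with fixed margins. The output is $(L_j,L_j-g_j)$, as required.

Finally, $L_K\ge40K\gamma_0^{3K}\ge20K$. By (9), $u^i\ge qK/8-q/4-o(1)>qK/10$.

Fix $\mu$ so that both implications hold with delay at most $\delta/2$, and so that $p\mu\sin(\delta/2)>1$.

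**Step 4: a low value of $B$ cannot recover.** Consider a complete solution and an interval on which $B\le17$. The zero-cost actions of $\mathsf R,\mathsf R',\mathsf T_0$ and the processor read only these states and $\mathsf B$. Their rates are at least $1$, and their weight sums are at most $3/4$. Their largest coordinate $m$ thus satisfies $\dot m\le-qm/4$ whenever $m>17$.

After a bounded delay, *Off* applies. After a further bounded delay, $o_{\mathsf C}\le1$. Let $\tau$, which depends only on $p$, bound the total delay. Choose $\varrho$ with
$$\varrho U(\tau+2\pi)\le1/2 .$$
If $B(t)\le16.5$, then $B\le17$ on $[t-\tau,t]$. Hence
$$B(t)\le16.5\quad\Longrightarrow\quad\dot B(t)\le p\varrho\big(\tfrac12-B(t)\big).\tag{11}$$

**Step 5: proof of (a).** Suppose a complete solution has $B\ge16$ on $\mathbb R$. The clocked system stops, so by (10), both channels of $\mathsf T_0$ eventually select the second action. Then *Off* gives $\limsup_{t\to\infty}B\le1/2$, a contradiction.

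So $B<16$ at some time, and (11) gives $\limsup_{t\to\infty}B\le1/2$. A limit of translates toward $+\infty$ is a complete solution with $B,b\le1/2$ at all times.

On this limit, no action of positive cost is selected. This is immediate at $\mathsf B$. At the $\mathsf T_j$ and at $\mathsf C$, it follows from Step 4 and *Off*. At $\mathsf R$, the supremum $m$ of the first action satisfies $m\le\frac18+\frac14\max(m,1)$, so $m<1$.

The supremum of all zero-cost values is therefore at most $\gamma_0$ times itself. The limit is the rest point, and (A5) proves (a).

**Step 6: proof of (b).** Work up to the first time at which $B=400$. By Step 2, $\xi$ is an $O(\eta_0)$-orbit. For small $\eta_0$ it is a $(1/C_0)$-orbit, and $h(\xi)=\sin t+O(\eta_0)$.

By (10), the difference $x_{\rm second}-x_{\rm first}$ at $\mathsf T_0$ is within $\varepsilon/(2p\mu)+O(\eta_0)$ of $\frac\varepsilon2\sin t$. Let $t'$ be an odd multiple of $\pi$. Step 3 gives
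$$u^2\ge qK/10\ \text{ on }[t'-2,t'-\delta],\qquad u^1\le q/2\ \text{ on }[t'+\delta,t'+2].$$
In particular, $y(t'-\delta)\ge qK/20$. On $[t'+1+\delta,\,t'+1+2\delta]$, we then have
$$x\le\frac q2+Ue^{-p\nu}\le\frac{3q}4,\qquad y\ge\frac{qK}{20}e^{-q\nu-3}.$$
Thus $o^1_{\mathsf C}=y$ on that interval. By (7), the integral of $o^1_{\mathsf C}$ over each period $[2\pi k,2\pi(k+1)]$ is at least $10^4-O(\eta_0)$.

Within one period, $B$ changes by less than $1$. If a period starts with $B\le600$, its net change is at least
$$p\varrho(5000-2\pi\cdot601)-O(\eta_0)>0.$$
By induction, every period starts with $B\ge499$, and $B$ never reaches $400$. The other action of $\mathsf B$ has value $\mathbf 1+O(\eta)$, which proves the first claim. Lemma 1 gives the second. □

### B.4 Proofs of Theorem 1 and Corollary 1

We enlarge the network of Proposition 2 so that it comes from an MDP with zero initial tables. The *outflow* of a state is the sum of the rates of its actions. The *inflow* of $s$ is $\sum_ad_aw_{as}/\gamma$.

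**Step 1: exits.** Give each state an extra action with cost $2U$, no weights, and prepared value $2U\mathbf 1$. Choose its rate so that outflow exceeds inflow.

Exits are never selected. On a complete solution, the supremum $m$ of the other values satisfies $m\le40+\gamma_0\max(m,2U)$, so $m<2U$. On a prepared solution, those values stay below $U+O(\eta_0)$ as long as no exit is selected, and hence forever.

**Step 2: initialization.** Start every existing action at $(0,0)$. For each such action $a$, add three states
$$\mathsf V_a=[0],\qquad\mathsf W_a=[0],\qquad\mathsf W'_a=[\tfrac12\mathsf W_a]$$
of rate $\Lambda$, with initial values $\Lambda v_a\mathbf 1$, $\Lambda v_a'\mathbf 1$ and $0$. Give $a$ weight $\varsigma=(\gamma-\gamma_0)/2$ on each of $\mathsf V_a$ and $\mathsf W_a'$.

The new states vanish on complete solutions. Without perturbations, their outputs from the stated initial values are bounded by $C\Lambda e^{-q\Lambda t/2}$, and
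$$\int_0^\infty o_{\mathsf V_a}=v_a\big(\tfrac1q,\tfrac1p\big),\qquad\int_0^\infty o_{\mathsf W'_a}=\tfrac12v'_a\big(\tfrac1p,\tfrac1q\big).$$
Their total contribution to $\int\dot z_a$ is
$$\varsigma d_a\Big(v_a\big(\tfrac pq,\tfrac qp\big)+\tfrac12v'_a\mathbf 1\Big).$$
Since $p\ne q$, we can choose $v_a,v'_a$ to make this equal the prepared value of $a$.

By Gronwall's inequality, the old values are bounded on $[0,1]$ independently of $\Lambda$. At time $\tau_0=\Lambda^{-1/2}$, they are therefore within $C\Lambda^{-1/2}$ of the prepared point. Choose $\Lambda>2\kappa/q$ so large that:

- this error is at most $\eta_0/2$;
- the added terms in (3) are at most $\frac12\eta_0e^{-\kappa(t-\tau_0)}$ for $t\ge\tau_0$;
- outflow exceeds inflow at the new states.

**Step 3: balancing the flows.** Let $f_s>0$ be the excess of outflow over inflow at $s$. Add a state $\mathsf O$ with two actions, both of rate $Z_0$ and initial value zero. The first has cost $0$. The second has cost $1$ and weight $\gamma f_s/Z_0$ on each other state $s$. Complete every weight sum in the network to $\gamma$ by a weight on $\mathsf O$.

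On the solutions under consideration, all values have a bound $\Omega'\ge1$ independent of $Z_0$. Choose
$$Z_0>\max\Big(4\Omega'\sum_sf_s,\ 3\kappa,\ \frac{\kappa}{q(1-\gamma)}\Big).$$
The second target at $\mathsf O$ then exceeds the first by at least $1/2$ in both channels. On complete solutions, only the first action is selected, so $o_{\mathsf O}=0$.

Now consider an $\eta_1e^{-\kappa t}$-solution starting within $\eta_1$ of the initial point. Only the first action of $\mathsf O$ is selected after time $O(\eta_1)$, so $o_{\mathsf O}=O(\eta_1e^{-\kappa t})$. The estimates of Step 2 change by terms of the same order. Hence, for small $\eta_1$:

(∗) From time $\tau_0$ on, every such solution restricts to a prepared solution of the network of Proposition 2.

**Step 4: the instance.** Let $Z$ be the sum of all rates. Put $P(s'|s,a)=w_{as'}/\gamma$ and $d(s,a)=d_a/Z$.

Flows balance at every state other than $\mathsf O$, and hence also at $\mathsf O$. Thus $d$ is stationary for the policy proportional to $d(s,\cdot)$. Every state communicates with $\mathsf O$, which has a self-loop, so the state chain is irreducible and aperiodic.

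All actions of a state $s$ have the same initial value, of the form $\phi(s)\mathbf 1$. Set
$$r(s,a,s')=\chi\big(-g_a+\phi(s)-\gamma\phi(s')\big),$$
with $\chi>0$ small enough that $|r|\le1$. The substitution $Q^i(s,a)=\chi(\phi(s)-z^i_a)$, with time divided by $Z$, turns Definition 3 into (3). Zero tables correspond to the initial point, and $Q^*$ corresponds to the rest point. The optimal actions are those of cost zero.

**Step 5: conclusion.** If the system stops, Steps 1–3 and Proposition 2(a) leave only the rest point as a complete solution. Proposition 1 proves (a).

Suppose the system runs. Since $Z\ge3\kappa$, (A3) shows that the interpolation for harmonic steps meets the hypothesis of (∗) with probability tending to one. For constant steps, (A1) gives the same on every finite interval. Proposition 2(b) then proves (b), with $s=\mathsf B$ and $t_\circ=Z\tau_0$. □

**Proof of Corollary 1.** Append coordinates with
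$$\dot c_1=\operatorname{clip}(c_1+c_2,10)-c_1,\qquad\dot c_2=\operatorname{clip}(c_2-c_1,10)-c_2,$$
started at $(0,1)$, and let $h=c_1$. Near the unit circle this is a harmonic oscillator, so the system runs with every sufficiently large $C_0$. Take $C_0\ge2/\epsilon$ and $\kappa=L+1$, where $L$ is a Lipschitz constant of the enlarged vector field.

By (A3), (∗) and Proposition 2(b), an affine image of the tables is asymptotic to a $(1/C_0)$-orbit $\tilde\xi$. Let $\varphi$ be the flow. Gronwall's inequality in backward time gives
$$\|\varphi_{s-t}(\tilde\xi(t))-\tilde\xi(s)\|\le e^{-\kappa s}/C_0\qquad(0\le s\le t).$$
Any limit point of $\varphi_{-t}(\tilde\xi(t))$ as $t\to\infty$ starts the required exact solution. □

### B.5 Proof of Lemma 2

The machine has two token stacks $A_0,A_1$, two stacks holding the counters of $M$ in unary, a history stack and a return stack. The finite control holds the state of $M$ and a bit $\sigma$, which flips at each nested call and return. The procedure $\mathrm{Run}(\sigma)$ is as follows.

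1. Save the state of $M$ on the history stack and reset it. Push a marker on $A_{1-\sigma}$ and on both counter stacks, so that the counters read zero.
2. While $A_\sigma$ has a token on top: pop it, call $\mathrm{Run}(1-\sigma)$, push a token on $A_{1-\sigma}$, and execute and record one step of $M$.
3. While $A_{1-\sigma}$ has a token on top: pop it, call $\mathrm{Run}(1-\sigma)$, push a token on $A_\sigma$, and undo one recorded step.
4. Undo line 1 and return.

A top symbol is inspected by popping it and pushing it back. The machine halts if $M$ reaches its halting state or an instruction finds an unexpected symbol. The main program pushes a marker on $A_0$. It then alternates forever between calling $\mathrm{Run}(0)$ and pushing a token on $A_0$.

Let $N\in\{1,2,\dots,\infty\}$ be the halting time of $M$. The *budget* of a call is the number of consecutive tokens on top of $A_\sigma$ at entry. The calls made in line 2 have budgets $0,1,2,\dots$, and those in line 3 have the same budgets in reverse order.

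By induction, a call with budget $n<N$ returns with everything restored. Of the earlier stack contents, it reads only its $n$ tokens, the symbol below them, and its return address. If $N$ is finite, a call with budget at least $N$, possibly infinite, halts the machine. The case $N=\infty$ of the lemma follows.

Let $N<\infty$, and suppose some configuration has an infinite run. Every call entered during this run has budget below $N$ and no net effect, so we may skip these calls. The run cannot enter the main loop or remain forever in line 2, since the budgets of its calls would grow without bound. Each test in line 3 sees at most $N$ tokens, so that loop also ends. The run therefore returns infinitely often from calls that it did not enter.

Let $n_j$ be the number of tokens on top of $A_\sigma$ at the $j$th such return. The caller resumes in line 2 or 3 with one more token to push. Its next test in line 3 sees at least $n_j$ tokens, so $n_j\le N$. Before returning, it moves at least $n_j+1$ tokens to its own budget stack. Hence $n_{j+1}>n_j$ for all $j$, a contradiction. □

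### B.6 Proof of Proposition 3

**Construction.** Label the control states, symbols and transitions of $\hat M$ by integers in $\{1,\dots,J\}$. The variables are a clock $c\in\mathbb R^2$, a control register $\zeta$, a transition register $\theta$, stack registers $u_1,\dots,u_m$, and an accumulator $e$. Put
$$X=[-2,2]^2\times[0,J+1]^{m+2},\qquad\Gamma=8(J+1)^2 .$$

Associate a closed box of points $(\zeta,u)\in[0,J+1]^{m+1}$ with each transition. In this box, $\zeta$ is within $1/4$ of the source state. If the transition pops $j$ from stack $l$, we also require $|u_l-j|\le1/4$. The boxes are disjoint. Let $V$ be their union, and let $\iota$ equal the label of the transition on each box.

For $\theta$ within $1/4$ of a transition label, let $\omega(\theta)$ be the next control state. For such $\theta$ and for $u_l\in[0,J+1]$, put
$$v_l(\theta,u_l)=\begin{cases}j-u_l&\text{if the transition pushes }j\text{ on stack }l,\\ u_l-j&\text{if it pops }j\text{ from stack }l,\\0&\text{otherwise.}\end{cases}$$
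Extend $\iota,\omega,v_l$ to piecewise-affine functions. Affine functions $f_j$ on disjoint compact boxes $X_j$ have the extension $\min_j(f_j+L\operatorname{dist}(\cdot,X_j))$ for large $L$.

Define $\dot\xi=f(\xi)$ by
$$\begin{aligned}
&\dot c_1=c_2,\quad\dot c_2=-c_1,&&\dot\theta=\Gamma\operatorname{clip}(\iota-\theta,c_1^+),\\
&\dot\zeta=\Gamma\operatorname{clip}(\omega-\zeta,c_1^-),&&\dot u_l=\Gamma\operatorname{clip}(v_l,c_1^-),\qquad\dot e=\min(\psi,1-e),
\end{aligned}$$
where
$$\psi=\operatorname{dist}\big((c,\zeta,\theta,u),X\big)+(1-\|c\|)^++\min\big(c_1^+,\operatorname{dist}((\zeta,u),V)\big).$$
Let $F=\operatorname{clip}(f+\xi,R)$ coordinatewise. Choose $R$ so that this last clipping is inactive within distance $1$ of $X\times[-1,1]$. Set
$$h=\tfrac23c_1-(R+1)e,\qquad\kappa=\Gamma.$$
At $\xi^0$, take $c=(0,3/2)$, let $\zeta$ be the start state, and put $\theta=u_l=1$ and $e=0$.

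**One period.** Let the clock have amplitude $\rho\ge1$. Let $\Phi_j$ be the time-$\pi$ map of
$$\dot u=\Gamma\operatorname{clip}(j-u,\rho\sin t),\qquad0\le t\le\pi.$$
For $u\in[0,J+1]$ and $t\in[\pi/6,5\pi/6]$, the distance $|u-j|$ decays at exponential rate at least $\Gamma/(2J+2)$. It never increases at other times. Thus
$$\Phi_j([0,J+1])\subset[j-\tfrac18,j+\tfrac18].\tag{12}$$
Since $\sin(\pi-t)=\sin t$, the pop equation is the time reversal of the push equation. Its time-$\pi$ map is exactly $\Phi_j^{-1}$, which is $e^{\pi\Gamma}$-Lipschitz.

While $c_1>0$, the pair $(\zeta,u)$ is frozen. If it lies in $V$, then $\theta$ ends within $1/8$ of the transition label, by (12). While $c_1<0$, the register $\theta$ is frozen and $\zeta$ ends within $1/8$ of the next state. Meanwhile, the relevant stack register is transformed by $\Phi_j$ or $\Phi_j^{-1}$.

**If $M$ halts.** A bounded solution on $\mathbb R$ has $\|\xi\|\le R$ and $e\le1$. The equation for $e$ is then unclipped, so $e$ is nondecreasing. It suffices to prove $e\to1$, since this gives $\limsup h<0$.

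Otherwise $\min(\psi,\delta)$ is integrable on $[0,\infty)$ for some $\delta>0$. Since $\psi$ is Lipschitz in time, $\psi\to0$. A limit of translates is a solution with $\psi\equiv0$. It stays in $X$, its clock has amplitude at least $1$, and it executes one transition per period. Consecutive transitions have matching control states.

Fix a starting period, and match pushes with later pops on each stack as parentheses. By induction, the operations between a matched pair compose to the identity. By (12), the pop therefore reads the symbol that was pushed. Use the symbols read by the unmatched pops as the initial stack contents, padding arbitrarily if necessary. This produces an infinite run of $\hat M$, contrary to Lemma 2.

**If $M$ does not halt.** Consider an $\epsilon$-orbit, and put $\eta=\epsilon e^{-\kappa t}$. In a rotating frame, the derivative of the clock is $O(\eta)$. Hence $c=\bar c+O(\eta)$ for an exact oscillation $\bar c$ with $\bar c_1=\frac32\sin t+O(\epsilon)$.

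Replace $c$ by $\bar c$ in the other equations, at a cost of $O(\eta)$, and define the periods and the maps $\Phi_j$ using $\bar c$. The initial phase offset causes only an error $O(\epsilon)$.

We prove by induction that the periods execute the run of $\hat M$ from its start state. At the beginning of a period, write $u_l=\Phi_w(u'_l)$. Here $w$ is the word of pushed symbols currently on stack $l$, and $\Phi_w$ is the corresponding composition. Initially $u'_l=1+O(\epsilon)$.

Suppose $u_l'\in[1/2,3/2]$ for all $l$. If $w$ is nonempty, (12) puts $u_l$ within $1/8$ of its top symbol. By Lemma 2, a stack with empty $w$ is never popped. The unperturbed motion therefore executes the correct transition and leaves every $u'_l$ unchanged.

By Gronwall's inequality, the actual motion during period $k$ differs from it by $O(\epsilon e^{-2\pi\Gamma k})$. The errors in $\zeta$ and $\theta$ do not accumulate, by (12). Since $|w|\le k+1$ at the end of that period, $u_l'$ changes by
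$$O\big(e^{\pi\Gamma(k+1)}\epsilon e^{-2\pi\Gamma k}\big)=O(\epsilon e^{-\pi\Gamma k}).$$
These changes sum to $O(\epsilon)$, which closes the induction for small $\epsilon$.

The unperturbed registers move monotonically within each half-period. Hence the orbit stays in $X$, and $\|c\|>1$. Moreover, $(\zeta,u)\in V$ when $\bar c_1>0$, while $c_1^+=O(\eta)$ otherwise. Thus $\psi=O(\eta)$, $e=O(\epsilon)$, and $h=\sin t+O(\epsilon)$. All constants depend only on the displayed equations, so $C_0$ can be computed without knowing whether $M$ halts. □

### B.7 Proof of Corollary 2

The first claim follows from Theorem 2 and the undecidability of halting. For the second, enumerating certificates would enumerate the non-halting machines, which is impossible.

For the third, suppose $f$ exists. Given $M$, construct its instance and the constants prescribed by $f$. For rational $\alpha$ and any $k$, the expectation $\mathbb E[E_k]$ from zero tables is a computable rational number. Run $M$ while searching for a rational $\alpha\le\bar\alpha$ and a $k$ that strictly violate (2).

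If $M$ halts, there is no violation. If it does not, the instance is persistently wrong, so the search finds one. This would decide halting. □
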